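# Near-Optimal Anytime-Valid $F$-Tests for Fixed Designs Through a Determinant Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential $F$-test of Lindon, Ham, Tingley and Bojinov gives confidence ellipsoids for $d$ coefficients of a Gaussian linear model. Their squared radius grows like the log-determinant of the information matrix, typically $d\log n$. We determine how far this can be reduced when the design does not depend on the outcomes.

Measure time by $1/d$ times the increase in the log-determinant. Let $u(t)$ be a continuous nondecreasing threshold, and let $\lambda(u)$ be the principal Dirichlet eigenvalue of the Ornstein–Uhlenbeck process in a ball of squared radius $u$. Put $\Lambda=\int\lambda(u(t))\,dt$. With known variance, we prove that the least squares ellipsoids have time-uniform coverage at least $e^{-\Lambda-4\lambda(u(0))}$, for every fixed design and every dimension. A separate variance bound gives a finite-sample $F$-version. Conversely, if the information per observation converges to a nonsingular limit, coverage is at most $e^{-\Lambda}+o(1)$ as the first look is delayed. For every fixed design, changing the centers and shapes of the sets, without increasing their diameters, can at best halve the worst-case error probability. This factor is asymptotically attained when $d=1$ and the variance is known.

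**Keywords:** Anytime-Valid Inference, Confidence Sequences, Sequential $F$-Tests, Least Favorable Designs, Dirichlet Eigenvalues, Lower Bounds

## 1 Introduction

### 1.1 Why Ask for the Smallest Boundary?

An analyst who monitors an experiment continuously must use a larger critical value than one who looks once. Any excess over the necessary increase costs observations. The cost is greatest when many coefficients are tested together, as in a comparison of several arms or a test of treatment effect heterogeneity.

For one coefficient and known variance, the score is a Brownian motion observed at the information levels, so one calibration serves all designs. For several coefficients there is no such reduction. Traffic moves between arms, the population drifts, and information accumulates at different speeds in different directions. The joint law of the test statistics then depends on a whole sequence of matrices, usually unknown at the outset. We want a boundary that is valid for all such sequences, and a proof that little room remains below it.

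### 1.2 Motivation

Consider the model
$$y_i=x_i'\beta+z_i'\delta+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,\sigma^2),\tag{1}$$
with nuisance coefficients $\beta\in\mathbb R^p$ and coefficients of interest $\delta\in\mathbb R^d$. Let $\hat\delta_n$ be the least squares estimator, $\sigma^2V_n^{-1}$ its covariance, and $s_n^2$ the residual variance on $\nu_n=n-p-d$ degrees of freedom. The usual statistic is $F_n(\delta)=\|\hat\delta_n-\delta\|_{V_n}^2/(d s_n^2)$.

Lindon et al. (2022) reject $\delta$ when a Bayes factor $B_n(\delta)$, with prior precision $\Phi$, reaches $1/\alpha$. Their closed form implies
$$B_n(\delta)\le\det(I+\Phi^{-1}V_n)^{-1/2}\bigl(1+dF_n(\delta)/\nu_n\bigr)^{(\nu_n+d)/2}.$$
Their confidence set therefore contains every $\delta$ with
$$dF_n(\delta)\le\frac{\nu_n}{\nu_n+d}\Bigl(\log\det(I+\Phi^{-1}V_n)+2\log\frac1\alpha\Bigr).\tag{2}$$
When $V_n$ grows linearly, the right side is asymptotic to $d\log n$.

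We show that the log-determinant can serve as the *time scale* of the problem. On that scale, no fixed design is much harder than one whose information grows equally in all directions. This replaces $d\log n$ by $(2+o(1))\log\log n$ for fixed $d$. It also gives nearly matching upper and lower bounds on the worst-case error probability of each continuous nondecreasing boundary, with constants independent of $d$.

Section 2 states the results and Section 3 proves the main inequality. The other proofs are in the appendices.

### 1.3 Literature Review

Log-determinant radii are standard for self-normalized martingales (Abbasi-Yadkori et al., 2011; Chugg and Ramdas, 2025). Whitehouse et al. (2023) obtain a squared radius of order $\log\log\|V_n\|+d\log\kappa(V_n)$, where $\kappa$ is the condition number. These results allow the design to depend on past outcomes, which has a real cost: Lattimore (2023) shows in continuous time that the bounds of Abbasi-Yadkori et al. cannot be improved in general. For vector means, Ramdas and Martinez-Taboada (2026) obtain asymptotically sharp iterated-logarithm radii, with dimension-dependent lower-order terms. These upper bounds cover more error distributions than ours.

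For independent increments, Koval (2002) proves a matrix-normalized law of the iterated logarithm. A finite-sample bound of order $d+\log\log\det V_n$ can be obtained by applying the stitching method of Howard et al. (2021) over periods in which the determinant doubles. The iterated-logarithm rate itself is thus not new. Our contribution is the two-sided estimate of the error probability, uniformly over designs and dimensions.

Jennison and Turnbull (1991, 1997) develop the distribution theory of group sequential $\chi^2$ and $F$ statistics. The $\chi^2$ calculation reduces to a scalar recursion when the information matrices are proportional. In that setting, the link between square-root boundaries and confluent hypergeometric functions goes back to Breiman (1967) and DeLong (1981), and the integral test to Dvoretzky and Erdős (1951). Liu and Ji (2017) give high-threshold asymptotics for locally stationary chi-square processes, which are close in spirit to Theorem 2.6.

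Lower bounds for arbitrary procedures begin with Farrell (1964). Duchi and Haque (2024) obtain the iterated-logarithm rate up to a constant factor in the *width*, for many models. In model (1), Theorem 2.4 loses only a factor of two in the *error probability*.

Our main proof combines the variational calculation of Donsker and Varadhan (1975) with the inequalities of Prékopa (1973) and Gross (1975). Appendix C adapts the reflection idea behind Lévy's maximal inequality. Appendix D uses a change of measure familiar from repeated significance tests (Siegmund, 1985).

### 1.4 Notation

Let $X_n,Z_n$ be the design matrices, $W_n=[X_n,Z_n]$, and $P_A$ the projection onto the columns of $A$. Then $V_n=Z_n'(I-P_{X_n})Z_n$. Write $\|v\|_A^2=v'Av$.

Designs are *fixed*, meaning deterministic. Designs independent of the errors are covered by conditioning. A design is *stable* if $V_n/n$ converges to a positive definite matrix. This holds almost surely for iid rows with a finite nonsingular second-moment matrix.

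Monitoring starts at some $n_0>p+d$ for which $W_{n_0}$ has full column rank. The *determinant clock* is
$$t_n=\frac1d\log\frac{\det V_n}{\det V_{n_0}},\qquad n\ge n_0.$$
For a horizon $T\in(0,\infty]$, the set of looks is $\mathcal N_T=\{n\ge n_0:t_n\le T\}$.

Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$ and $f$ the $\chi_d^2$ density. Define
$$\lambda(u)=\inf\Bigl\{\tfrac12\!\int|\nabla h|^2d\gamma:\ h\text{ Lipschitz},\ h=0\text{ on }\{|x|^2\ge u\},\ \int h^2d\gamma=1\Bigr\}.\tag{3}$$
This function decreases continuously from $\infty$ to $0$. Its inverse at $a$ is the first positive zero of $r\mapsto{}_1F_1(-a;d/2;r/2)$.

A *boundary* is a continuous nondecreasing function $u:[0,\infty)\to(0,\infty)$. A *scale* is either $\hat\sigma_n=\sigma$, or $\hat\sigma_n=k_ns_n$ with positive constants $k_n\to1$. Put
$$\Lambda_T=\int_0^T\lambda(u(t))\,dt,\qquad \pi_T(\hat\sigma)=\mathbb P\bigl[\exists n\in\mathcal N_T:\|\hat\delta_n-\delta\|_{V_n}^2>\hat\sigma_n^2u(t_n)\bigr].$$
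The error probability $\pi_T(\hat\sigma)$ does not depend on $(\beta,\delta,\sigma)$.

## 2 Main Results: Limits for Sequential $F$-Tests

Model (1) is assumed throughout. We begin with what can be achieved.

**Theorem 2.1.** For every dimension, fixed design, first look $n_0$, boundary $u$ and horizon $T$,
$$\pi_T(\sigma)\le1-\exp\{-\Lambda_T-4\lambda(u(0))\}.\tag{4}$$

There is no condition on leverage, conditioning or the directions in which information arrives. The next result removes the need to know $\sigma$ and supplies an explicit boundary.

**Corollary 2.2.** Let $\alpha,\eta\in(0,1)$, and let $c_\nu$ be the lower $\eta/(\nu(\nu+1))$ quantile of $\chi_\nu^2$. Suppose $\Lambda_\infty+4\lambda(u(0))\le\alpha$. Then, for every fixed design, the sets
$$C_n=\Bigl\{\delta:dF_n(\delta)\le\frac{\nu_n}{c_{\nu_n}}u(t_n)\Bigr\}\tag{5}$$
cover $\delta$ at all $n\ge n_0$ with probability at least $1-\alpha-\eta$. The condition on $u$ holds, in every dimension, for
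$$u(t)=d+2\sqrt{d\,x(t)}+2x(t),\qquad x=L+\log L+3,\qquad L(t)=\log\frac{5(4+t)\log^2(4+t)}{4\alpha}.\tag{6}$$
Moreover, $\nu/c_\nu=1+O(\sqrt{\log\nu/\nu})$ for fixed $\eta$.

For a stable design, $t_n=\log n+O(1)$. With $d$ fixed, the threshold given by (5) and (6) is then $(2+o(1))\log\log n$. We now turn to what cannot be achieved.

**Theorem 2.3.** For every stable design, boundary, horizon and scale,
$$\liminf_{n_0\to\infty}\pi_T(\hat\sigma)\ge1-e^{-\Lambda_T}.$$

Together, Theorems 2.1 and 2.3 give
$$\boxed{\ \Lambda_T\ \le\ -\log\Bigl(1-\sup_{\text{designs},\,n_0}\pi_T(\sigma)\Bigr)\ \le\ \Lambda_T+4\lambda(u(0)).\ }\tag{7}$$
The gap is the cost of four more units of clock time at the initial threshold, whatever the dimension. It vanishes when error is spent slowly. Indeed, take a positive, continuous, nonincreasing, integrable function $a$, and set $\lambda(u(t))=\epsilon a(\epsilon t)$ and $T=\infty$. As $\epsilon\downarrow0$, the worst-case error probability tends to $1-\exp(-\int_0^\infty a)$, uniformly in $d$.

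One might hope to gain more by abandoning least squares ellipsoids. The gain is limited for each design separately.

**Theorem 2.4.** Fix a design, first look, boundary, horizon and scale. Let $C_n$ be any possibly randomized confidence sets computed from the first $n$ outcomes, with the design and $\sigma$ allowed to be known. If the $V_n$-diameter of $C_n$ never exceeds $2\hat\sigma_n\sqrt{u(t_n)}$, then
$$\sup_{\beta,\delta}\mathbb P_{\beta,\delta,\sigma}[\exists n\in\mathcal N_T:\delta\notin C_n]\ge\tfrac12\pi_T(\hat\sigma).$$

Combining this with Theorem 2.3 gives a necessary condition for all procedures.

**Corollary 2.5.** Fix a stable design, boundary, horizon, scale and $\alpha<1/2$. Suppose that for every large $n_0$ some procedure as in Theorem 2.4 has time-uniform coverage at least $1-\alpha$. Then
$$\Lambda_T\le-\log(1-2\alpha).$$

For fixed $d$, Appendix A shows that
$$\lambda(u)\sim uf(u)\qquad(u\to\infty).\tag{8}$$
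Hence an unlimited horizon requires $\int^\infty u(t)^{d/2}e^{-u(t)/2}dt<\infty$. Conversely, if this integral is finite, dominated convergence shows that $\max(u,K)$ satisfies the condition of Corollary 2.2 for large $K$. In particular, a boundary eventually equal to
$$2\log t+c\log\log t$$
can be used at an error level below $1/2$, for all fixed designs and first looks, exactly when $c>d+2$.

Stable designs do not distinguish the determinant from other summaries of $V_n$, such as its smallest eigenvalue. The following result does. Under continuous monitoring, the determinant gives the exact high-threshold error rate along every continuous information path.

**Theorem 2.6.** Fix $d$. Let $V(s)$, $0\le s\le1$, be a continuous nondecreasing path of positive definite matrices. Let $S$ be a continuous centered Gaussian process with $\operatorname{Cov}(S_r,S_s)=V(r\wedge s)$. Then
$$\lim_{u\to\infty}\frac{\mathbb P[\sup_sS_s'V(s)^{-1}S_s\ge u]}{\lambda(u)}=\frac1d\log\frac{\det V(1)}{\det V(0)}.$$

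### 2.1 A Single Covariate Adjusted Coefficient

For one coefficient, moving the center away from $\hat\delta_n$ realizes the factor of two in Theorem 2.4. Let $\varphi$ be the standard normal density.

**Proposition 2.7.** Let $d=1$, let $\sigma$ be known, and let $T<\infty$ and $R>0$. For every fixed design there are randomized intervals of half-length $\sigma R/\sqrt{V_n}$ whose probability of missing $\delta$ at some $n\in\mathcal N_T$ is at most
$$R\varphi(R)\Bigl(\frac T2+\frac{e^{T/2}}R+\frac2{R^2}\Bigr).$$

By (8), $\lambda(R^2)\sim R\varphi(R)$. As $R\to\infty$, this bound is therefore asymptotically half the lower bound of Theorem 2.3. The constant $1/2$ in Theorem 2.4 cannot be increased.

**Example 2.8.** Consider a test of heterogeneity with $d$ interaction terms. Take $\alpha=0.04$ and $\eta=0.01$ in Corollary 2.2, and level $0.05$ in (2). Suppose $t_n=\log1000$, and ignore the degrees-of-freedom factors, which tend to one. The boundary (6) is about $77$ for $d=20$ and $196$ for $d=100$. If $\Phi\preceq V_{n_0}$, the thresholds in (2) exceed $144$ and $696$. A prior tuned to a particular sample size can do better near that size, but every fixed $\Phi$ eventually incurs the $d\log n$ growth under a stable design.

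## 3 Theory

### 3.1 Ornstein–Uhlenbeck Steps

For a positive semidefinite matrix $A$, define
$$K_Ag(x)=\mathbb E\,g\bigl(e^{-A/2}x+(I-e^{-A})^{1/2}\xi\bigr),\qquad\xi\sim\gamma.$$
This operator preserves $\gamma$. Put $U_n=V_n^{1/2}(\hat\delta_n-\delta)/\sigma$, so that $U_n\sim\gamma$.

**Lemma 3.1.** The sequence $(U_n)$ is Markov. There are orthogonal matrices $O_n$ and positive semidefinite matrices $A_n$ such that
$$\mathbb E[g(U_{n+1})\mid U_n]=K_{A_n}(g\circ O_n)(U_n),\qquad \operatorname{tr}A_n=d\,(t_{n+1}-t_n).$$

*Proof.* Set $S_n=V_n^{1/2}U_n=Z_n'(I-P_{X_n})\varepsilon_{1:n}/\sigma$. For $k\le n$, the matrix $(I-P_{X_k})Z_k$, padded with zero rows, has columns orthogonal to those of $X_n$. Thus $\operatorname{Cov}(S_k,S_n)=V_k$. This gives the familiar independent increments of $S_n$, and $V_n\preceq V_{n+1}$.

It follows that $U_{n+1}=RU_n+\zeta$, where $R=V_{n+1}^{-1/2}V_n^{1/2}$ and $\zeta\sim N(0,I-RR')$ is independent of $(U_k)_{k\le n}$. The matrix $R$ is an invertible contraction, so its polar decomposition is $O_ne^{-A_n/2}$ with $A_n\succeq0$. Then $O_n'\zeta$ has covariance $I-e^{-A_n}$, and $\operatorname{tr}A_n=-\log\det(R'R)=d\,(t_{n+1}-t_n)$. ∎

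We use the standard facts about the principal eigenfunction of a ball. The infimum (3) has a unique nonnegative minimizer $h_u$. It is radial, smooth up to the boundary and positive inside. As a function of $r=|x|^2$, it is the regular solution of
$$(2rf\,h_u')'=-\lambda(u)f\,h_u,\qquad 0<r<u.\tag{9}$$
Let $\rho_u$ be the probability measure $h_u^2\,d\gamma$. The next lemma explains why only the trace of $A_n$, and hence only the determinant of $V_n$, enters our bound.

**Lemma 3.2.** For every measurable $g:\mathbb R^d\to[0,1]$ and every $A\succeq0$,
$$\int\log K_Ag\,d\rho_u\ \ge\ \int\log g\,d\rho_u-\lambda(u)\frac{\operatorname{tr}A}{d}.$$

*Proof.* First let $g$ be smooth and bounded, with bounded derivatives and a positive lower bound. Put $g_s=K_{sA}g$, $w_s=\nabla\log g_s$ and $h=h_u$. Then
$$\partial_sg_s=\tfrac12\{\operatorname{tr}(A\nabla^2g_s)-x'A\nabla g_s\}.$$
Gaussian integration by parts gives
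$$\frac{d}{ds}\int h^2\log g_s\,d\gamma=-\frac12\int\nabla(h^2/g_s)'A\nabla g_s\,d\gamma=\frac12\int\bigl(\|hw_s-\nabla h\|_A^2-\|\nabla h\|_A^2\bigr)d\gamma.$$
Since $h$ is radial, $\int\nabla h\nabla h'\,d\gamma=(2\lambda(u)/d)I$. The derivative is therefore at least $-\lambda(u)\operatorname{tr}A/d$. Integrate over $s\in[0,1]$.

For general $g$, approximate $g+\epsilon$ in $L^1(\gamma)$ by such functions, each bounded below by $\epsilon$. Both sides converge, because $K_A$ contracts $L^1(\gamma)$, $h$ is bounded, and $\log$ is Lipschitz on $[\epsilon,\infty)$. Finally let $\epsilon\downarrow0$ by monotone convergence. ∎

To follow a rising boundary we must also be able to change $u$.

**Lemma 3.3.** If $u\le v$ and $g:\mathbb R^d\to[0,1]$ is even and log-concave, then
$$\int\log g\,d\rho_u\ge\int\log g\,d\rho_v.$$

*Proof.* The function $2rf(h_v'h_u-h_vh_u')$ vanishes at $r=0$. By (9), its derivative on $(0,u)$ is $(\lambda(u)-\lambda(v))fh_uh_v\ge0$. Hence $h_v/h_u$ is nondecreasing there, and $|x|$ is stochastically larger under $\rho_v$ than under $\rho_u$. Under both measures the direction is uniform and independent of $|x|$. An even log-concave function is nonincreasing along each ray from the origin, which proves the claim. ∎

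### 3.2 Time-Uniform Coverage via Principal Eigenfunctions

*Proof of Theorem 2.1.* Fix $N\in\mathcal N_T$ and write $u_n=u(t_n)$. Define backward
$$g_N=1_{\{|x|^2\le u_N\}},\qquad q_n=K_{A_n}(g_{n+1}\circ O_n),\qquad g_n=1_{\{|x|^2\le u_n\}}q_n.$$
By Lemma 3.1, $\int g_{n_0}d\gamma$ is the probability of no crossing from $n_0$ to $N$. Prékopa's theorem states that marginals of log-concave functions are log-concave. By induction, every $g_n$ and $q_n$ is therefore even and log-concave.

Let $J_n=\int\log g_n\,d\rho_{u_n}$, so that $J_N=0$. The measure $\rho_{u_n}$ lives on $\{|x|^2\le u_n\}$. Applying Lemma 3.3, then Lemma 3.2 and rotation invariance, we obtain
$$J_n=\int\log q_n\,d\rho_{u_n}\ge\int\log q_n\,d\rho_{u_{n+1}}\ge J_{n+1}-\lambda(u_{n+1})(t_{n+1}-t_n).$$
Since $\lambda(u(t))$ is nonincreasing, summation gives $J_{n_0}\ge-\Lambda_T$.

It remains to pass from $\rho_{u(0)}$ to $\gamma$. Gross's inequality states that $\int h^2\log h^2d\gamma\le2\int|\nabla h|^2d\gamma$ whenever $\int h^2d\gamma=1$. For $h=h_{u(0)}$ the right side is $4\lambda(u(0))$. By Jensen's inequality,
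$$\log\int g_{n_0}d\gamma\ge\log\int\frac{g_{n_0}}{h^2}\,d\rho_{u(0)}\ge J_{n_0}-\int h^2\log h^2d\gamma\ge-\Lambda_T-4\lambda(u(0)).$$
Let $N$ increase through $\mathcal N_T$. ∎

## 4 Discussion

For fixed Gaussian designs, the log-determinant radius of the sequential $F$-test can be replaced by a boundary calibrated through one eigenvalue. Equation (7) confines the worst-case error probability to a narrow range, and Theorem 2.4 limits what any other procedure with the same diameters can gain. The new test needs only the $F$-statistic, its degrees of freedom and the determinant clock.

The improvement has limits. It provides a boundary-crossing guarantee, without the Bayes factor interpretation of the original test. It uses Gaussian errors and does not cover response-adaptive assignment. The variance correction in (5) is conservative at small degrees of freedom, and Theorem 2.3 concerns a late first look. We therefore make no optimality claim for unknown variance in very small samples. We also do not know the best constant in place of $4$ in (4).

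## A Eigenvalue Estimates

**Proof of (8).** For a radial function written in terms of $r=|x|^2$, the energy in (3) is $\int2rf(h')^2dr$. Put $k(r)=1/(2rf(r))$, which is proportional to $r^{-d/2}e^{r/2}$. Then $\int_1^uk\sim1/(uf(u))$.

Take $h=1$ on $[0,1]$ and $h(r)=\int_r^uk\big/\int_1^uk$ on $[1,u]$. Its energy is $1/\int_1^uk$, and $\int h^2f\to1$ by dominated convergence. This gives the upper bound.

For the lower bound, Cauchy–Schwarz gives $h_u(r)^2\le\lambda(u)\int_r^uk$. Integrating against $f$,
$$1\le\lambda(u)\int_0^u\mathbb P[\chi_d^2\le r]\,k(r)\,dr.$$
The integrand is bounded near zero and asymptotic to $k$ at infinity. The integral is therefore asymptotic to $1/(uf(u))$. ∎

**Proof of Corollary 2.2.** A union bound shows that $\sigma^2\le\nu_ns_n^2/c_{\nu_n}$ for all $n\ge n_0$, except with probability at most $\eta$. Coverage now follows from (4).

For the other claims we use the inequalities of Laurent and Massart (2000):
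$$\mathbb P[\chi_j^2\ge j+2\sqrt{jx}+2x]\le e^{-x},\qquad\mathbb P[\chi_j^2\le j-2\sqrt{jx}]\le e^{-x}.$$
The second gives $c_\nu\ge\nu-2\sqrt{\nu\log(\nu(\nu+1)/\eta)}$. Also $c_\nu\le\nu$, since $c_\nu$ is below the median. This proves the estimate of $\nu/c_\nu$.

Let $b(x)=d+2\sqrt{dx}+2x$. We have $b'(x)=(\sqrt d+2\sqrt x)/\sqrt x$ and $\sqrt{b(x)}\le\sqrt d+2\sqrt x$, so $(\sqrt b)'\ge1/(2\sqrt x)$. For $x\ge4$, let $h(y)$ equal one for $|y|^2\le b(x-1)$, vanish for $|y|^2\ge b(x)$, and be affine in $|y|$ between. Then $|\nabla h|^2\le4x$, and
$$\lambda(b(x))\le\frac{2xe^{1-x}}{1-e^{1-x}}\le6xe^{-x}.$$
In (6), $L\ge2$, so $4\le x\le3L$. Hence $\lambda(u(t))\le18e^{-3}e^{-L(t)}\le e^{-L(t)}$, and
$$\Lambda_\infty+4\lambda(u(0))\le\frac{4\alpha}5\Bigl(\frac1{\log4}+\frac1{\log^24}\Bigr)<\alpha.\qquad∎$$

## B Proof of Theorem 2.3

Let $\bar U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|/2}I$. When it is killed on leaving $\{|x|^2<v\}$, its time-$t$ transition operator has norm $e^{-\lambda(v)t}$ on $L^2(\gamma)$, by the spectral theorem and (3).

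Fix $T'<T$, a partition $0=r_0<\dots<r_l=T'$, and $\epsilon>0$. Composing the killed operators gives
$$\mathbb P\bigl[|\bar U_t|^2\le u(t)\ \forall t\le T'\bigr]\le\exp\Bigl\{-\sum_{j=1}^l\lambda(u(r_j)+\epsilon)(r_j-r_{j-1})\Bigr\}.$$
Refining the partition and letting $\epsilon\downarrow0$ bounds this probability by $e^{-\Lambda_{T'}}$. The paths and the boundary are continuous. So for any $\epsilon>0$ there are finitely many deterministic times $\tau_1<\dots<\tau_k$ in $[0,T']$ with
$$\mathbb P\bigl[\exists j:|\bar U_{\tau_j}|^2>u(\tau_j)\bigr]\ge1-e^{-\Lambda_{T'}}-\epsilon.$$

Put $n_j=\lceil n_0e^{\tau_j}\rceil$ and let $n_0\to\infty$. Stability gives $t_{n_j}\to\tau_j$, so eventually $n_j\in\mathcal N_T$. It also gives, for $i\le j$,
$$\operatorname{Cov}(U_{n_i},U_{n_j})=V_{n_i}^{1/2}V_{n_j}^{-1/2}\to e^{-(\tau_j-\tau_i)/2}I.$$
Thus $(U_{n_j})_j$ converges in law to $(\bar U_{\tau_j})_j$, while $\hat\sigma_{n_j}/\sigma\to1$ in probability. Slutsky's theorem and the portmanteau theorem yield $\liminf\pi_T(\hat\sigma)\ge1-e^{-\Lambda_{T'}}-\epsilon$. Let $\epsilon\downarrow0$ and $T'\uparrow T$. ∎

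## C Proof of Theorem 2.4

It suffices to treat the looks $n_0,\dots,N$ for each $N\in\mathcal N_T$. Write $\theta=(\beta,\delta)$ and $r_n=\hat\sigma_n\sqrt{u(t_n)}$. Let $e_n(\varepsilon)=(W_n'W_n)^{-1}W_n'\varepsilon_{1:n}$ be the least squares error for $\theta$.

Let $D_n$ be the event that $n$ is the *last* of these looks at which $\|\hat\delta_n-\delta\|_{V_n}>r_n$. These events are disjoint and depend only on $\varepsilon\in\mathbb R^N$. Define the orthogonal involution
$$H_n\varepsilon=\bigl((I-2P_{W_n})\varepsilon_{1:n},\ -\varepsilon_{n+1:N}\bigr).$$
For each $k\ge n$, it reverses the sign of $W_k'\varepsilon_{1:k}$ and preserves $|\varepsilon_{1:k}|$. It therefore reverses $e_k$ and preserves $s_k$. Hence $H_nD_n=D_n$.

Now consider the map
$$(\theta,\varepsilon)\longmapsto(\theta+2e_n(\varepsilon),H_n\varepsilon).$$
It preserves the product of Lebesgue measure and the law of $\varepsilon$. It leaves the first $n$ outcomes unchanged, and hence also $C_n$ once the auxiliary randomization is held fixed. On $D_n$ it moves $\delta$ by more than $2r_n$ in the $V_n$-norm. So $C_n$ misses at least one of the two values of $\delta$.

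Let $K=[-M,M]^{p+d}$. Integrate over those pairs with $\varepsilon\in D_n$ for which both parameter values lie in $K$. This gives
$$2\int_K\mathbb P_\theta[D_n,\ \delta\notin C_n]\,d\theta\ge\mathbb E\bigl[1_{D_n}\operatorname{Vol}(K\cap(K-2e_n))\bigr].$$
Sum over $n$ and divide by $\operatorname{Vol}(K)$. The left side is at most twice the supremum in the theorem. As $M\to\infty$, the right side tends to $\sum_n\mathbb P[D_n]$, the probability of a crossing by time $N$. ∎

## D Proof of Theorem 2.6

Put $Q_s=S_s'V(s)^{-1}S_s$, $D_s=(\det V(s))^{1/2}$ and $\tau=\inf\{s\le1:Q_s\ge u\}$, with $\inf\emptyset=\infty$. Let $\mathbb P_\delta$ be the law under which $S_s$ has mean $V(s)\delta$. Its likelihood ratio at time $s$ is $\exp(\delta'S_s-\|\delta\|_{V(s)}^2/2)$, whose integral over $\delta$ is $(2\pi)^{d/2}D_s^{-1}e^{Q_s/2}$.

Since $Q_\tau=u$ on $\{0<\tau\le1\}$, optional stopping and Fubini's theorem give
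$$\mathbb P[0<\tau\le1]=(2\pi)^{-d/2}e^{-u/2}\int\mathbb E_\delta[D_\tau;0<\tau\le1]\,d\delta.\tag{10}$$
Also,
$$D_\tau1_{\{0<\tau\le1\}}=D_01_{\{\tau>0\}}-D_11_{\{\tau>1\}}+\int_0^11_{\{\tau>s\}}\,dD_s.\tag{11}$$

Let $\omega_d$ be the volume of the unit ball, and define $\mu_u(s)$ by
$$\int\mathbb P_\delta[\tau>s]\,d\delta=\omega_du^{d/2}D_s^{-1}\mu_u(s).$$
The left side is the expected volume, under $\mathbb P$, of
$$\{\delta:\|\delta+V(r)^{-1}S_r\|_{V(r)}<\sqrt u\text{ for all }r\le s\}.$$
This set lies in the ellipsoid corresponding to $r=s$. Because $V(r)\preceq V(s)$, it contains $\{\|\delta\|_{V(s)}<\sqrt u-M\}$, where $M=\sup_r\sqrt{Q_r}$ is almost surely finite. Therefore
$$\mathbb E(1-M/\sqrt u)_+^d\le\mu_u(s)\le1,$$
and $\mu_u\to1$ uniformly. Substituting (11) into (10) gives
$$\frac{\mathbb P[0<\tau\le1]}{uf(u)}=\frac2d\Bigl(\mu_u(0)-\mu_u(1)+\int_0^1\mu_u(s)\,d\log D_s\Bigr)\longrightarrow\frac2d\log\frac{D_1}{D_0}.$$
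Finally, $\mathbb P[\tau=0]=\mathbb P[\chi_d^2\ge u]=o(uf(u))$. The result follows from (8). ∎

## E Proof of Proposition 2.7

Rescale so that $\sigma=V_{n_0}=1$. By the proof of Lemma 3.1, $V_n\hat\delta_n$ is a Brownian motion with drift $\delta$ observed at the times $V_n$. Interpolate it with independent Brownian bridges, which requires no knowledge of $\delta$. If the looks end before clock time $T$, extend the motion for the analysis only.

Dividing its value at time $e^t$ by $e^t$ gives an estimator $\hat\delta(t)$. By time inversion, $d\hat\delta(t)=e^{-t/2}d\mathsf W_t$ for an observable Brownian motion $\mathsf W$. Moreover, $e^{T/2}(\hat\delta(T)-\delta)$ is standard normal and independent of $(\mathsf W_t)_{t\le T}$.

Define centers by $c_0=\hat\delta(0)$ and
$$dc_t=\tfrac R2e^{-t/2}\operatorname{sgn}(\hat\delta(t)-c_t)\,dt.$$
The equation for $\hat\delta(t)-c_t$ has bounded measurable drift and a deterministic diffusion coefficient bounded away from zero on $[0,T]$. It therefore has a strong solution (Zvonkin, 1974). The intervals $[c_t-Re^{-t/2},c_t+Re^{-t/2}]$ are nested, since the center moves no faster than the half-length shrinks. We report them at $t=t_n$. By nesting, it suffices to bound the miss probability at time $T$.

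The process $a_t=e^{t/2}(\hat\delta(t)-c_t)$ satisfies
$$da_t=\tfrac12(a_t-R\operatorname{sgn}a_t)\,dt+d\mathsf W_t,\qquad a_0=0.$$
Call its generator $\mathcal G$, and let $\Psi$ be the standard normal upper tail. The miss probability is $\mathbb E\,\psi(a_T)$, where $\psi(a)=\Psi(R-a)+\Psi(R+a)$. Differentiation gives $\mathcal G\psi(a)=R\varphi(R+|a|)$. By Itô's formula,
$$\mathbb E\,\psi(a_T)\le2\Psi(R)+R\varphi(R)\int_0^T\mathbb E\,e^{-R|a_t|}dt.\tag{12}$$

Let $g$ be the even $C^2$ function with $g(0)=0$ and $g'(a)=(1-e^{-Ra})/R$ for $a\ge0$. Then $\mathcal Gg(a)\ge e^{-R|a|}-\tfrac12$ and $g(a)\le|a|/R$. Also $\mathcal G(a^2)\le a^2+1$, so $\mathbb Ea_T^2\le e^T-1$. Another application of Itô's formula gives
$$\int_0^T\mathbb E\,e^{-R|a_t|}dt\le\frac T2+\mathbb E\,g(a_T)\le\frac T2+\frac{e^{T/2}}R.$$
Substitute this and $\Psi(R)\le\varphi(R)/R$ into (12). ∎
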